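# One Signal for Every Contrast: Sharp Limits on Doubly-Robust Series Inference for Conditional Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series estimate of a conditional average treatment effect is computed once and then used for many summaries, such as values at points, subgroup averages, and the overall average. Baybutt and Navjeevan (2023) obtain doubly-robust inference for all of these by fitting a pair of nuisance models for each of the $k$ basis terms. We ask how much sparsity it takes for one estimate to serve every summary. Suppose there are $d$ controls, that either a logistic propensity score or a linear outcome regression is correct and $s$-sparse, and that the other nuisance function is arbitrary. We show that the minimax error in the worst direction is of order

$$
\frac1{\sqrt n}+\frac{s\log d}{n}+\frac{k^{1/4}(s\log d)^{3/4}}{n}.
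$$

The last term is absent if the summary is named in advance, and also if both models are correct. Whenever the last two terms are $o(n^{-1/2})$, a single pair of fits gives valid Wald intervals for every summary. For $k\le\sqrt n$ this requires only $s\log d=o(\sqrt n)$, where the previous condition for splines was $s\log d=o(\sqrt n/k^{3/2})$.

## 1 Introduction

Let $D\in\{0,1\}$ be a treatment, let $Y_1,Y_0$ be potential outcomes, and let $Y=Y_D$ be the observed outcome. Treatment is unconfounded given $W=(X,Z)$, where $X$ is a conditioning variable of interest and $Z\in\mathbb R^d$ is a long vector of controls. The conditional average treatment effect (CATE) is

$$
\mathbb E[Y_1-Y_0\mid X=x].
$$

A standard estimator fits a propensity score and an outcome regression, forms the augmented inverse propensity weighted (aIPW) signal, and projects it on $k$ functions of $X$. Each linear summary of the fitted curve is then a contrast of one $k$-vector.

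Baybutt and Navjeevan (2023), henceforth BN, construct such a vector for which every contrast is asymptotically normal even if one nuisance model is wrong. Their application uses one fit to report both the curve and the implied average effect. The method needs $k$ pairs of nuisance fits, all with sparse limits. Writing $L=s\log d$, their condition for normalized splines is $k^3L^2=o(n)$. By comparison, the average effect alone needs only $L^2=o(n)$. How much of this gap is the unavoidable price of asking one estimate to serve every contrast?

We determine that price. Under the conditions of Theorem 1, one vector can be doubly robust and root-$n$ consistent in every direction if and only if

$$
L^2=O(n)\qquad\text{and}\qquad kL^3=O(n^2).\tag{1}
$$

Thus the first $\sqrt n$ basis terms cost nothing, and further terms have a cost. For example, when $k=n^{0.8}$ and $L=n^{0.45}$, each contrast can be estimated at the root-$n$ rate by a procedure designed for it, but no single estimate achieves this for all of them.

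When (1) holds with $o$ in place of $O$, we obtain Wald intervals from a single pair of fits, and hence from an ordinary scalar aIPW signal. The wrong model need not have a sparse limit, and the basis need not be nonnegative. The table gives the order that $L$ must stay below for spline bases.

| $k$ | $n^{1/5}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{4/5}$ |
|---|---|---|---|---|
| Sufficient condition of BN | $n^{1/5}$ | not covered | not covered | not covered |
| Sharp threshold | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{2/5}$ |

These results describe what is statistically possible. Our estimator searches over sparse supports and is not a polynomial-time procedure. Our regularity conditions also differ from those of BN: we assume bounded outcomes and sub-Gaussian controls.

**Prior Literature.** Semenova and Chernozhukov (2021) and Fan et al. (2022) give CATE inference when both nuisance functions are estimated consistently. Tan (2020) and Smucler et al. (2019) allow one model to be wrong for scalar targets, provided its limit is sparse. Wu et al. (2021) extend Tan's approach to the CATE using one pair of models enlarged by interactions. Their intervals are doubly robust for discrete $X$. BN, the closest work, treat a growing basis.

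For the average effect, Athey et al. (2018) allow an arbitrary propensity score and Wang and Shah (2024) an arbitrary outcome regression. Liu et al. (2023) cover both cases with one estimator under $L=o(\sqrt n)$. The case $k=1$ of our upper bounds is essentially their result. Van der Laan et al. (2024) obtain doubly-robust inference for a given functional by calibration. Lower bounds for a given functional under sparsity, which account for the term $L/n$, appear in Cai and Guo (2017), Bradic et al. (2019), and Xie and Huang (2026).

The demand that one estimate serve many functionals is the plug-in property of Bickel and Ritov (2003). Kern et al. (2024) pursue a related goal for the CATE, controlling bias over many target populations by multi-accuracy. To our knowledge, neither the rate nor the second threshold in (1) has appeared before. We credit borrowed techniques where they are used.

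**Paper Structure.** Section 2 gives the model and the estimator. Section 3 states the first-stage bound and explains it. Section 4 contains the minimax rate and the inference results. Section 5 combines the two treatment arms, and Section 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E$ integrates over one observation with all fitted quantities held fixed, $\mathbf E$ integrates over the sample, and $\mathbb E_N$ averages over the $N$ observations under discussion.

Let $\mathcal A_t$ be the convex hull of the vectors in $\mathbb R^d$ with norm at most one and at most $t$ nonzero entries, and let $\mathcal A=\mathcal A_{2s}$. Positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line. For a tuning parameter $\epsilon\in(0,1]$, the symbol $C_\epsilon$ stands for $C\epsilon^{-C}$.

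## 2 Setup

### 2.1 Setting

Until Section 5 we study $g_0(x)=\mathbb E[Y_1\mid X=x]$. Let $p=p(X)\in\mathbb R^k$ be the basis, and put

$$
Q=\mathbb E[pp'],\qquad \xi_k=\sup_x\|p(x)\|,\qquad b=\mathbb E[p\,Y_1],\qquad \beta=Q^{-1}b.
$$

A contrast $a'b$ is the average of $g_0(X)$ with weight $a'p(X)$. The series approximation $p(x)'\beta$ is the contrast with $a=Q^{-1}p(x)$. The nuisance functions are $\pi^\star=\Pr(D=1\mid W)$ and $m^\star=\mathbb E[Y\mid D=1,W]$. The vector $Z$ may contain a constant and functions of $X$.

**Assumption 1 (Regularity).** For a fixed $C_0\ge3$:

1. The observations are i.i.d., $(Y_1,Y_0)\perp D\mid W$, and $1/C_0\le\pi^\star\le1-1/C_0$.
2. $|Y|\le C_0$ and $\operatorname{Var}(Y\mid D=1,W)\ge1/C_0$.
3. $\mathbb E[ZZ']\succeq I/C_0$, and $\mathbb E[\exp\{(v'Z)^2/C_0^2\}\mid X]\le2$ for every unit vector $v$.
4. The eigenvalues of $Q$ lie in $[1/C_0,C_0]$.

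Let $\mathcal P_n$ be the set of laws satisfying Assumption 1 and at least one of the following:

- *Model 1:* $m^\star=\alpha'Z$ for some $s$-sparse $\alpha$.
- *Model 2:* $\pi^\star=(1+e^{-\gamma'Z})^{-1}$ for some $s$-sparse $\gamma$.

Throughout, $d\ge n$, $s\ge1$, $L=s\log d=o(n)$, and $\xi_k^2\log(2k)=o(n)$. The last condition implies $k=o(n)$. Define

$$
\kappa_n=\frac{L}{\sqrt n}+\frac{\sqrt{L^3(k+L)}}{n},\qquad
r_n=\frac1{\sqrt n}+\frac{L^{3/4}(k+L)^{1/4}}{n}.
$$

Then $r_n\asymp(1+\sqrt{\kappa_n})/\sqrt n$, and (1) says that $\kappa_n=O(1)$.

### 2.2 Estimator and Inference Procedure

It is convenient to treat the two nuisance functions symmetrically. Put $f_1^\star=m^\star$ and $f_2^\star=1/\pi^\star$, and write $-j$ for the index other than $j\in\{1,2\}$. The residuals

$$
e_1(f)=D(Y-f),\qquad e_2(f)=1-Df
$$

satisfy $\mathbb E[e_j(f)\mid W]=\pi^\star(f_j^\star-f)$. The aIPW signal $Y(f_1,f_2)=f_1+Df_2(Y-f_1)$ satisfies

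$$
\mathbb E[Y(f_1,f_2)\mid W]-m^\star=-\pi^\star(f_1^\star-f_1)(f_2^\star-f_2).\tag{2}
$$

Let $[\cdot]_1$ denote clipping to $[-2C_0,2C_0]$, and let $[\cdot]_2$ denote clipping to $[1+1/(2C_0),2C_0]$.

The estimator has tuning parameters $\epsilon\in(0,1]$ and $\lambda\ge1$. It uses a constant $C_1$ that is large relative to $C_0$ and a constant $C_2$ that is large relative to $C_1$. Set

$$
N=\lfloor\epsilon n/10\rfloor,\qquad \rho=C_1\sqrt{L/N},\qquad \theta^2=\lambda\kappa_n/L,\qquad t=\min\{d,\lceil s/\theta^2\rceil\}.
$$

Five folds of size $N$ form the training sample. The other $n_1=n-5N$ observations form the evaluation sample.

**Step 1: Pilot fits (fold 1).** Over $s$-sparse vectors with entries in $n^{-1}\mathbb Z\cap[-n,n]$, let $\widehat\alpha$ minimize $\mathbb E_N[D(Y-[\alpha'Z]_1)^2]$ and let $\widehat\gamma$ minimize $\mathbb E_N[(D-1/[1+e^{-\gamma'Z}]_2)^2]$. Put $\widehat f_1=[\widehat\alpha'Z]_1$ and $\widehat f_2=[1+e^{-\widehat\gamma'Z}]_2$, and define

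$$
V_1=Z,\qquad V_2=(1-\widehat f_2)Z,\qquad T_1=DZ,\qquad T_2=V_2/\widehat f_2 .
$$

The $k\times d$ matrix

$$
M_j(f)=\mathbb E[p\,e_{-j}(f)\,V_j']
$$

measures the sensitivity of the second stage to the coefficients of model $j$ when the other fit is $f$.

**Step 2: Coarse calibration (fold 2).** Split the fold into $\lceil C_1^2/\epsilon^2\rceil$ equal blocks, discarding any remainder. For each $j$, start from $f=\widehat f_{-j}$ and visit the blocks in order. On each block, compute the sample analog $\widehat M$ of $M_j(f)$ and maximize $a'\widehat Mv$ over unit vectors $a$ and $v\in\mathcal A_t$. Stop if the maximum is at most $2\epsilon$. Otherwise update

$$
f\leftarrow\big[f+(\epsilon/C_1)(a'p)(v'V_j)\big]_{-j}.
$$

Call the final function $\bar f_{-j}$, and write $M_j=M_j(\bar f_{-j})$.

**Step 3: A surrogate for the sensitivity matrix (folds 3 and 4).** For each $j$, let $\widehat M^{(3)},\widehat M^{(4)}$ be the sample analogs of $M_j$ on the two folds. Choose $H\in\mathbb R^{k\times d}$ such that

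$$
\|H\|_F\le C_1,\qquad\|H\|\le6\epsilon,\qquad
\langle\widehat M^{(3)}v,\widehat M^{(4)}v\rangle\le\|Hv\|^2+C_1\theta^2\quad\forall v\in\mathcal A.\tag{3}
$$

**Step 4: Refitting (fold 5).** For each $j$, using only $H$ and the values of $T_j$, choose a vector $u_i\in\mathbb R^k$ for each observation so that

$$
\mathbb E_N\|u\|^4\le C_2,\qquad\|\mathbb E_N[uu']\|\le C_2\epsilon^2,\qquad
\sup_{v\in\mathcal A}\|(\mathbb E_N[uT_j']-H)v\|\le C_2\sqrt{L/N}.\tag{4}
$$

Given the data, draw independent signs $\sigma_i$ with means $e_j(\bar f_j)_i/(3C_0)$ and independent standard normals $G_i$. Put $\widetilde e_i=3C_0\sigma_i|G_i|/\mathbf E|G_i|$, and set

$$
y=\mathbb E_N[u\widetilde e],\qquad
\widehat\delta_j\in\operatorname*{arg\,min}_{v\in\epsilon^{-2}\rho\mathcal A}\|y-Hv\|,\qquad
\widetilde f_j=[\bar f_j+V_j'\widehat\delta_j]_j .
$$

If (3) or (4) is infeasible, take $\widehat\delta_j=0$. All choices are made measurably.

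**Second stage.** On the evaluation sample, form the single signal $\widetilde Y=Y(\widetilde f_1,\widetilde f_2)$ and compute

$$
\widehat b=\mathbb E_{n_1}[p\widetilde Y],\qquad
\widehat Q=\mathbb E_{n_1}[pp'],\qquad
\widehat\beta=\widehat Q^{-1}\widehat b,\qquad
\widehat\Omega=\widehat Q^{-1}\mathbb E_{n_1}[pp'(\widetilde Y-p'\widehat\beta)^2]\widehat Q^{-1}.
$$

Step 2 is the multi-accuracy boosting of Hébert-Johnson et al. (2018) and Kim et al. (2019). The weights in (4) are a vector version of those of Javanmard and Montanari (2014) and Athey et al. (2018). Refitting with the target in mind follows van der Laan and Rubin (2006). The new ingredients are the surrogate $H$ and the projection onto an enlarged set in Step 4.

### 2.3 Tuning Parameter Selection

For the minimax rate, take $\epsilon=1$ and let $\lambda$ be a large constant. For inference, where $\kappa_n\to0$, take

$$
\lambda=\kappa_n^{-1/2},\qquad\epsilon=\Big(\log\frac1{\kappa_n+k/n}\Big)^{-3}.\tag{5}
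$$

Then $n_1/n\to1$, so the training sample is a vanishing fraction of the data. The procedure uses $s$ and $C_0$, but it does not use knowledge of which model is correct.

## 3 Theory Overview

### 3.1 First-Stage Bias Bound

Given the training sample, $\widehat b$ is an i.i.d. average with bias $B=\mathbb E[p\widetilde Y]-b$. All of our upper bounds rest on the following lemma.

**Lemma 1 (First-Stage Bias).** *Let $P\in\mathcal P_n$, $\epsilon\in(0,1]$, $\lambda\ge1$, and $\xi_k^2\log(2k)\le n$. There is an event $\mathcal E$, determined by the training sample and of probability at least $1-C_\epsilon\{\lambda^{-1}+(k+L)/n\}$, with the following properties.*

1. *On $\mathcal E$, $|\mathbb E[\widetilde Y\mid X]-g_0(X)|\le C_\epsilon\sqrt{L/n}$ almost surely.*
2. *$\sqrt n\,\mathbf E[\|B\|1_{\mathcal E}]\le C_\epsilon(1+\sqrt{\lambda\kappa_n})$.*
3. *For every finite nonrandom set $\mathcal C$ of unit vectors,*
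$$
\sqrt n\,\mathbf E\Big[\max_{a\in\mathcal C}|a'B|\,1_{\mathcal E}\Big]\le C\sqrt{\epsilon\log(2|\mathcal C|)}+C_\epsilon\sqrt{\lambda\kappa_n}.
$$

Condition 1 of BN makes the entire first-stage error vector $o_P(n^{-1/2})$. Lemma 1 does not claim this for $B$. Under (5) it shows that $B$ is negligible in each fixed direction, which is enough for a Wald interval.

### 3.2 Managing First-Stage Bias with One Pair of Fits

This subsection is informal. Suppose model $j$ is correct, and let $\delta$ be its true coefficient minus the pilot. Then $\|\delta\|\lesssim\sqrt{L/n}$ and $B\approx M_j(\widehat\delta_j-\delta)$. BN remove this term by setting the population sensitivity to zero, using one pair of fits for each row. Three observations let us do less.

First, Bessel's inequality bounds $\|M_j\|_F$ by a constant, however large $k$ is. If $M_j$ were known, the whole vector $M_j\delta$ could therefore be estimated with Euclidean error $n^{-1/2}$, and one refit could remove it to that accuracy.

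Second, this refit depends on $M_j$ only through the lengths $\|M_jv\|$ for sparse $v$. Lengths are easier to learn than vectors. Uniformly over sparse $v$, the sample analog of $M_jv$ has squared error $(k+L)/n$. Near $M_j=0$, the cross product in (3) estimates $\|M_jv\|^2$ with error only $\sqrt{L(k+L)}/n$. The square root of this error, multiplied by $\sqrt{L/n}$, is the second term of $r_n$.

Third, the remaining error of order $n^{-1/2}$ can be made negligible in each direction. Step 2 removes the large singular values, so the noise in the refit has little variance in any one direction. The projection in Step 4 could still turn noise into bias. Lemma 6 shows that this bias is small if the noise is symmetric and the constraint set is enlarged. The randomized residuals $\widetilde e_i$ provide the symmetry.

## 4 Main Results

### 4.1 The Minimax Rate

Let $R_n$ be the infimum of those $r$ for which some, possibly randomized, estimator $\check b\in\mathbb R^k$ satisfies

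$$
\sup_{P\in\mathcal P_n}\ \sup_{\|a\|=1}\ \Pr\nolimits_P\big(|a'(\check b-b)|>r\big)\le0.05.\tag{6}
$$

The supremum over $a$ is outside the probability. Thus $R_n$ is the smallest half-length at which one vector supports a 95% interval for each contrast separately.

**Assumption 2 (Lower Bound).** Some law of $X$ satisfies Assumption 1.4, and $\sup_x\|p(x)\|_1\le C_0\sqrt k$. Also $(k+L)\log n=o(n)$, and $ks^2\le d^{1-\nu}$ for a fixed $\nu>0$.

The condition on the basis holds for normalized B-splines and histograms, with $C_0$ large enough.

**Theorem 1 (Minimax Rate).** *For all large $n$:*

1. *$R_n\le Cr_n$. This bound is attained by $\widehat b$ with $\epsilon=1$ and a large constant $\lambda$.*
2. *Under Assumption 2, $R_n\ge cr_n$. This remains true if the law of $X$ is known and Model 1 is known to hold.*

Under Assumption 2, therefore, $R_n\asymp n^{-1/2}$ exactly when (1) holds. The dependence on $k$ arises only when one estimate must serve every contrast and one model may be wrong:

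- If $a$ is named in advance, part 1 applied to the one-element basis $a'p$ gives the rate $n^{-1/2}+L/n$.
- If both models are correct, (2) and Lemma 2 show that the pilot fits alone have $\|B\|=O_P(L/n)$. This again gives $n^{-1/2}+L/n$.

Since $Q$ is known in the lower bound, it applies equally to $\beta$. The laws used in its proof have no series approximation error, and under them all $2k$ limiting coefficient vectors of BN are $s$-sparse. So assuming sparse limits would not improve the rate.

### 4.2 Pointwise Inference

Let $\widehat\sigma_a^2$ be the variance of $a'p\,\widetilde Y$ in the evaluation sample, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Normality of Every Contrast).** *Suppose $L^2=o(n)$ and $kL^3=o(n^2)$, and use the tuning (5). Then*

$$
\sup_{P\in\mathcal P_n}\ \sup_{\|a\|=1}\ \sup_{z\in\mathbb R}\ \Big|\Pr\nolimits_P\Big(\frac{\sqrt n\,a'(\widehat b-b)}{\widehat\sigma_a}\le z\Big)-\Phi(z)\Big|\to0,
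$$

*and $\Pr_P(c\le\widehat\sigma_a\le C)\to1$ uniformly in $P$ and $a$. If both models hold, then*

$$
\sqrt n\,a'(\widehat b-b)=\frac1{\sqrt n}\sum_{i=1}^n\{a'p(X_i)Y_i(f_1^\star,f_2^\star)-a'b\}+o_P(1).
$$

The last display says that the estimator matches the oracle aIPW estimator when both models are correct. The two rate conditions are sharp apart from the boundary case. If either ratio diverges, Theorem 1 rules out root-$n$ intervals centered at the contrasts of any single vector.

### 4.3 Uniform Inference

We now turn to the least squares curve $p(x)'\widehat\beta$ with $Q$ unknown. Let $\mathcal C$ be a nonrandom set of unit vectors with $\log|\mathcal C|=O(\log n)$. Let $\widehat c$ be the $(1-\eta)$-quantile, given the data, of

$$
\max_{a\in\mathcal C}\frac{|a'\widehat\Omega^{1/2}\mathcal Z|}{\|\widehat\Omega^{1/2}a\|},\qquad\mathcal Z\sim N(0,I_k).
$$

**Theorem 3 (Simultaneous Coverage).** *Use the tuning (5). Suppose that for some sequence $\bar r_k$ and some fixed $\nu>0$,*

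$$
\kappa_n+\frac{\xi_k^2}{n}+\Big(1+\frac{k\xi_k^2}{n}\Big)\Big(\bar r_k^2+\frac Ln\Big)=O(n^{-\nu}).\tag{7}
$$

*Then, uniformly over $P\in\mathcal P_n$ with $\sup_x|g_0(x)-p(x)'\beta|\le\bar r_k$,*

$$
\Pr\nolimits_P\Big(|a'(\widehat\beta-\beta)|\le\widehat c\,\|\widehat\Omega^{1/2}a\|/\sqrt{n_1}\ \text{ for all }a\in\mathcal C\Big)\to1-\eta.
$$

Taking $a=p(x)/\|p(x)\|$ gives a pointwise interval for $p(x)'\beta$, or a band over any grid of polynomial size. The same coverage holds for $g_0$ if $\sqrt{n\log n}\,\bar r_k=o(\inf_x\|p(x)\|)$.

When $\xi_k^2\lesssim k\le n^{4/5}$, we have $k\xi_k^2L/n^2\lesssim\kappa_n^{2/3}$. In that range, the only sparsity requirement in (7) is that $\kappa_n$ vanish polynomially. The requirement on $\bar r_k$ is of the kind used by Belloni et al. (2015).

## 5 Estimation of the Conditional Average Treatment Effect

Repeat the first stage with $1-D$ in place of $D$, using the same folds. Subtract the resulting signal from $\widetilde Y$ before running the second stage. Suppose that the propensity score is sparse logistic, or that both outcome regressions are sparse linear. Then Lemma 1 applies to each arm, since its proof does not use the variance bound in Assumption 1.2.

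The proofs of the upper bounds use only Lemma 1, boundedness of the signal, and a lower bound on its conditional variance. The treated arm supplies that lower bound for the difference of signals. The laws in our lower bound have $\mathbb E[Y_0\mid W]=0$. Theorems 1–3 therefore hold with $Y_1-Y_0$ in place of $Y_1$.

## 6 Conclusion

Doubly-robust inference on every contrast of a CATE series does not require a pair of fits for each basis term. One pair suffices under the sparsity condition for the average effect as long as $k\le\sqrt n$. Beyond that point the threshold for $s\log d$ falls to $(n^2/k)^{1/3}$, and no estimator avoids this. We leave open whether the threshold can be reached in polynomial time or without knowledge of $s$.

## References

Athey, S., G. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

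Baybutt, A., and M. Navjeevan (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.

Berthet, Q., and P. Rigollet (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

Bickel, P., and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Brown, L., and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

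Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Derumigny, A., and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Fan, Q., Y.-C. Hsu, R. Lieli, and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40.

Hébert-Johnson, U., M. Kim, O. Reingold, and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Hsu, D., S. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Javanmard, A., and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

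Kern, C., M. Kim, and A. Zhou (2024). Multi-accurate CATE is robust to unknown covariate shifts. *Trans. Mach. Learn. Res.*

Kim, M., A. Ghorbani, and J. Zou (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*.

Liu, L., X. Wang, and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Pinelis, I., and A. Sakhanenko (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.

Semenova, V., and V. Chernozhukov (2021). Debiased machine learning of conditional average treatment effects and other causal functions. *Econom. J.* 24.

Smucler, E., A. Rotnitzky, and J. Robins (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

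van der Laan, L., A. Luedtke, and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, M., and D. Rubin (2006). Targeted maximum likelihood learning. *Int. J. Biostat.* 2.

Wang, Y., and R. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

Wu, P., Z. Tan, W. Hu, and X.-H. Zhou (2021). Model-assisted inference for covariate-specific treatment effects with high-dimensional data. arXiv:2105.11362.

Xie, J., and D. Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

## A Proofs for Results in Main Text

Lemmas 2–6 are proved in Appendix B, and the cited facts (F1)–(F5) are stated in Appendix C. We repeatedly use

$$
\|\mathbb E[pR]\|^2\le C_0\,\mathbb E[R^2]\quad\text{for scalar }R,\qquad
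\mathbb E[(v'Z)^4\mid X]\le C\|v\|^4.\tag{8}
$$

### A.1 Proof of Lemma 1

We may assume $(k+L)/n\le1/C_\epsilon$, since otherwise the empty event satisfies the lemma. Then every fold and block has at least $n/C_\epsilon$ observations, and $\rho\le c\epsilon$.

Fix a correct model $j$. Let $\delta$ be its true coefficient minus the pilot, and write $M,T,\widehat\delta$ for $M_j,T_j,\widehat\delta_j$. Let $\mathcal E$ be the intersection of the events in Lemmas 2, 4 and 5. It has the stated probability. On $\mathcal E$ we have $\delta\in\rho\mathcal A$ and $\bar f_j=\widehat f_j$, both (3) and (4) hold for index $j$, and

$$
\|Mv\|\le\sqrt2\,\|Hv\|+C\theta\qquad\forall v\in\mathcal A.\tag{9}
$$

Since $\theta^2\ge n^{-1/2}+L/n$, we also have

$$
\rho^2+\sqrt{\rho/N}\le C_\epsilon\theta\rho\le C_\epsilon\sqrt{\lambda\kappa_n/n}.\tag{10}
$$

*Step 1: Linearize the bias.* Both refits have norm at most $\epsilon^{-2}\rho$ by construction. By Lemma 2,

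$$
|\widetilde f_j-f_j^\star|\le C(|Z'\delta|+|Z'\widehat\delta|).\tag{11}
$$

Together with (2) and (8), this proves part 1.

Next, $|\widetilde f_{-j}-\bar f_{-j}|\le C|Z'\widehat\delta_{-j}|$, so Lemma 2 gives

$$
(f_j^\star-\widetilde f_j)(f_{-j}^\star-\widetilde f_{-j})
=(f_{-j}^\star-\bar f_{-j})V_j'(\delta-\widehat\delta)+O\big((Z'\delta)^2+(Z'\widehat\delta_1)^2+(Z'\widehat\delta_2)^2\big).
$$

Multiply by $-\pi^\star p$ and integrate. By (2) and (8),

$$
\|B-M(\widehat\delta-\delta)\|\le C_\epsilon\rho^2.\tag{12}
$$

*Step 2: Couple $y$ with a Gaussian vector.* Let $\mathcal F$ be generated by folds 1–4 and the $W_i$ of fold 5, together with the $D_i$ of fold 5 if $j=1$. Then $\mathcal E$, $H$ and the $u_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the signs $\sigma_i$ are independent with means $\mu_i/(3C_0)$, where $\mu$ is defined in Lemma 2.

On an enlarged probability space, couple each $\sigma_i$ with a fair sign $\sigma_i^0$ that differs from it with conditional probability $|\mu_i|/(6C_0)$. Do this independently across $i$ and independently of the $G_i$. Define $\zeta$ as $y$ with $\sigma_i^0$ in place of $\sigma_i$. Each $\sigma_i^0|G_i|$ is standard normal. Hence, given $\mathcal F$,

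$$
\zeta\sim N(0,\Gamma),\qquad\operatorname{tr}\Gamma\le C/N,\qquad\|\Gamma\|\le C\epsilon^2/N,\tag{13}
$$

where the bounds follow from (4).

The vector $y-\zeta$ has conditional mean $\mathbb E_N[u\mu]$. The trace of its conditional covariance is at most

$$
CN^{-1}\mathbb E_N[\|u\|^2|\mu|]\le CN^{-1}(\mathbb E_N\mu^2)^{1/2}.
$$

By Lemma 2, (4) and the Cauchy–Schwarz inequality,

$$
\|\mathbb E_N[u\mu]-H\delta\|\le C\rho\sqrt{L/N}+C\{\mathbb E_N(Z'\delta)^4\}^{1/2}.
$$

Now integrate over fold 5, using $|\mu|\le C|Z'\delta|$ and (8). This gives

$$
\mathbf E\big[\|y-H\delta-\zeta\|1_{\mathcal E}\big]\le C\big(\rho^2+\sqrt{\rho/N}\big).\tag{14}
$$

*Step 3: Bound the norm.* Let $\Pi$ be the Euclidean projection onto $\mathcal K=\epsilon^{-2}\rho H\mathcal A$. Then $H\widehat\delta=\Pi(y)$ and $H\delta\in\epsilon^2\mathcal K\subseteq\mathcal K$. Therefore $\|H(\widehat\delta-\delta)\|\le\|y-H\delta\|$. Since $\widehat\delta-\delta\in2\epsilon^{-2}\rho\mathcal A$, (9) yields

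$$
\|M(\widehat\delta-\delta)\|\le\sqrt2\,\|y-H\delta\|+C_\epsilon\theta\rho.
$$

Part 2 follows from (10) and (12)–(14).

*Step 4: Bound each direction.* For a unit vector $a$, the minimax theorem and (9) give

$$
\min_{\|z\|\le\sqrt2}\ \max_{v\in\mathcal A}\,(a'Mv-z'Hv)=\max_{v\in\mathcal A}\,\big(a'Mv-\sqrt2\|Hv\|\big)\le C\theta.
$$

Let $z_a$ be the minimizer of smallest norm, which is $\mathcal F$-measurable. Since $\mathcal A$ is symmetric and $\Pi$ is 1-Lipschitz,

$$
|a'M(\widehat\delta-\delta)|\le\big|z_a'\{\Pi(H\delta+\zeta)-H\delta\}\big|+\sqrt2\,\|y-H\delta-\zeta\|+C_\epsilon\theta\rho.
$$

By Lemma 6 and (13), the maximum over $a\in\mathcal C$ of the first term has conditional expectation at most

$$
C\epsilon\sqrt{\log(2|\mathcal C|)/N}\le C\sqrt{\epsilon\log(2|\mathcal C|)/n}.
$$

Part 3 follows from (10), (12) and (14). ∎

### A.2 Proof of Theorem 1

For part 1, note that $|\widetilde Y|\le C$. Given the training sample, $a'(\widehat b-b)$ therefore has mean $a'B$ and variance at most $C/n$. Take $\epsilon=1$, and take a constant $\lambda$ so large that $\Pr(\mathcal E^c)\le0.01$ for large $n$. Part 2 of Lemma 1 and Markov's inequality give (6) with $r=Cr_n$.

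For part 2 we mix over sparse supports and sign vectors, as in the detection bounds of Berthet and Rigollet (2013). We then compare second moments of the estimator across laws, in the spirit of Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023).

*Step 1: Construct the laws.* Fix a law of $X$ as in Assumption 2. Under $P_0$, let $X,Z,D,Y$ be independent, with $Z$ uniform on $\{\pm1\}^d$, $D$ uniform on $\{0,1\}$, and $Y$ uniform on $\{\pm1\}$. Then $P_0\in\mathcal P_n$ and $b=0$. Here and below, potential outcomes are drawn independently of $D$ given $W$, with the laws of the observed outcome in each arm.

Let $a$ be uniform on $\{\pm k^{-1/2}\}^k$. Independently, let $S$ be a uniform $s$-subset of $\{1,\dots,d\}$, and put $v=s^{-1/2}1_S$. Assumption 2 gives $|a'p|\le C_0$. For a small constant $c_0$, set

$$
\rho_0^2=\frac{c_0L}{n},\qquad\theta_0^2=\frac{c_0\max\{L,\sqrt{kL}\}}{n},\qquad
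\ell_{a,v}=1+\{\rho_0DY+\theta_0(1-D)a'p\}\,v'Z.
$$

Let $F=\{|v'Z|\le4\sqrt{\log n}\}$, so that $P_0(F^c)\le2n^{-8}$ by Hoeffding's inequality. Because $(k+L)\log n=o(n)$, we have $|\ell_{a,v}-1|\le1/2$ on $F$ for large $n$. Let $P_{a,v}$ have density $\ell_{a,v}1_F/P_0(F)$ with respect to $P_0$.

The function $\ell_{a,v}-1$ is odd in $Z$, and $F$ is symmetric. Hence $P_{a,v}$ is a probability law with the same $X$-marginal as $P_0$. Given $X$, every even function of $Z$ has the same mean as under $P_0(\cdot\mid F)$. Assumption 1.3 follows, since for unit $w$,

$$
\mathbb E_0e^{(w'Z)^2/9}\le(7/9)^{-1/2},\qquad\mathbb E_0[(w'Z)^21_{F^c}]\le\{3P_0(F^c)\}^{1/2}.
$$

Direct calculation gives

$$
\pi^\star=\frac1{2+\theta_0(a'p)(v'Z)}\in\Big[\frac25,\frac23\Big],\qquad m^\star=\rho_0v'Z,\qquad
g_0=\frac{\rho_0\theta_0}{2}\,\mathbb E_0[(v'Z)^2\mid F]\;a'p.
$$

The conditional variance of $Y$ is at least $3/4$. So $P_{a,v}\in\mathcal P_n$ satisfies Model 1, and under this law

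$$
a'b\ge\Delta:=\frac{\rho_0\theta_0}{4C_0}\asymp\frac{L^{3/4}(k+L)^{1/4}}{n}.
$$

Let $\Lambda_{a,v}$ be the product of $\ell_{a,v}$ over the $n$ observations. It may be negative, but $\mathbf E_0\Lambda_{a,v}=1$. The density of $P_{a,v}$ is within $Cn^{-4}$ of $\ell_{a,v}$ in $L^1(P_0)$. Therefore

$$
\big\|dP_{a,v}^n/dP_0^n-\Lambda_{a,v}\big\|_{L^1(P_0^n)}\le(1+Cn^{-4})^n-1\le Cn^{-3}.\tag{15}
$$

*Step 2: Bound two second moments.* Write $\mathsf E$ for expectation over the prior. Let $(\tilde a,\tilde S)$ be an independent copy of $(a,S)$, and let $J=|S\cap\tilde S|$. Then

$$
\Psi:=\mathbf E_0[(\Lambda_{a,v}-1)(\Lambda_{\tilde a,\tilde v}-1)]=(1+\Theta/n)^n-1\le1\{J\ge1\}e^{\Theta},
\qquad\Theta=\frac{nJ}{2s}(\rho_0^2+\theta_0^2a'Q\tilde a).
$$

If $k\le L$, then $e^{2\Theta}\le d^{c_0(1+C_0)J}$. If $k>L$, use $\mathsf E\,e^{xa'Q\tilde a}\le e^{C_0^2x^2/(2k)}$ with $x=n\theta_0^2J/s$. Since $J\le s$, we have $x^2\le c_0^2kJ\log d$. In both cases a small enough $c_0$ gives $\mathsf E[e^{2\Theta}\mid J]\le d^{\nu J}$.

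We also have $\Pr(J=i)\le(s^2/d)^i\le(d^{-\nu}/k)^i$ and $\mathsf E(a'\tilde a)^4\le3/k^2$. Apply the Cauchy–Schwarz inequality given $J$ and sum the geometric series. This yields

$$
\mathbf E_0(\mathsf E\Lambda_{a,v}-1)^2=\mathsf E\Psi\le\frac{2d^{-\nu/2}}{k},\qquad
\mathbf E_0\big\|\mathsf E[aa'(\Lambda_{a,v}-1)]\big\|_F^2=\mathsf E[(a'\tilde a)^2\Psi]\le\frac{4d^{-\nu/2}}{k^2}.\tag{16}
$$

*Step 3: Use that the estimate is a single vector.* Suppose $\check b$ satisfies (6). By the Paley–Zygmund inequality, every fixed $x\in\mathbb R^k$ satisfies $|a'x|\ge\|x\|/\sqrt{2k}$ with prior probability at least $1/12$. Averaging (6) over $a$ under $P_0$ therefore gives

$$
P_0^n(\|\check b\|^2>2kr^2)\le0.6.
$$

By (15) and the first bound in (16), this event has probability at most $0.6+o(1)$ under the mixture.

Put $\bar b=\check b\,1\{\|\check b\|^2\le2kr^2\}$. Under the joint law of $(a,v)$ and the data, we have $a'\bar b\ge\Delta-r$ with probability at least $0.35-o(1)$. On the other hand, $\mathsf E[aa']=I/k$, so (15) and the second bound in (16) give

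$$
\mathsf E\,\mathbf E_{a,v}(a'\bar b)^2\le\frac{\mathbf E_0\|\bar b\|^2}{k}+2kr^2\,\mathbf E_0\big\|\mathsf E[aa'(\Lambda_{a,v}-1)]\big\|_F+\frac{Ckr^2}{n^3}\le(2+o(1))r^2.
$$

Thus $(\Delta-r)_+^2/3\le(2+o(1))r^2$, and $r\ge\Delta/4$ for large $n$.

*Step 4: The parametric term.* Fix $a$, let $v$ be the first coordinate vector, and take $\theta_0=1/(2C_0)$. Compare $\rho_0=0$ with $\rho_0=c/\sqrt n$. No truncation is needed, and both laws lie in $\mathcal P_n$. Their one-observation chi-squared divergence is at most $c^2/n$, while their values of $a'b$ differ by at least $c/(4C_0^2\sqrt n)$. For small $c$, Le Cam's two-point bound gives $R_n\gtrsim n^{-1/2}$. ∎

Under these laws, the coordinates of $Z$ outside $S$ are fair signs independent of everything else. The population losses of BN are strictly convex and invariant to flipping those coordinates. Their minimizers are therefore supported on $S$, as claimed after Theorem 1.

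### A.3 Proof of Theorem 2

Under (5), $C_\epsilon$ grows only as a power of $\log\{1/(\kappa_n+k/n)\}$, and $\sqrt{\lambda\kappa_n}=\kappa_n^{1/4}$. Lemma 1 with $\mathcal C=\{a\}$ gives $\Pr(\mathcal E)\to1$ and $\sqrt n\,a'B=o_P(1)$, uniformly in $P$ and $a$.

Condition on the training sample, and let $\psi=a'p\,\widetilde Y$. Then $|\psi|\le C\xi_k$ and $\mathbb E\psi^2\le C$. Moreover,

$$
\operatorname{Var}(\widetilde Y\mid X)\ge\mathbb E[D\widetilde f_2^{\,2}\operatorname{Var}(Y\mid D=1,W)\mid X]\ge C_0^{-2},\tag{17}
$$

so $\operatorname{Var}\psi\ge C_0^{-3}$. The Berry–Esseen bound for the centered average of $\psi$ is $C\xi_k/\sqrt n\to0$. Since $\mathbb E\psi^4\le C\xi_k^2$, Chebyshev's inequality gives $\widehat\sigma_a^2-\operatorname{Var}\psi=O_P(\xi_k/\sqrt n)$. As $n_1/n\to1$, the first two claims follow.

If both models hold, (11) applies to both indices. The signal is Lipschitz in $(f_1,f_2)$ on the clipping ranges. Hence, with probability tending to one,

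$$
\mathbb E\big[(a'p)^2\{\widetilde Y-Y(f_1^\star,f_2^\star)\}^2\big]\le C_\epsilon L/n\to0.
$$

We may therefore replace $\widetilde Y$ by the oracle signal in the centered average. Adding the $o(n)$ training observations changes the normalized oracle sum by $o_P(1)$. ∎

### A.4 Proof of Theorem 3

Call a quantity *small* if it is $O_P(n^{-c})$ for some $c>0$, uniformly in $P$. Under (7), $\epsilon\asymp\log^{-3}n$, and $C_\epsilon$ is at most a power of $\log n$.

Given the training sample, write $\widetilde Y=p'\beta+\chi(X)+U$ with $\mathbb E[U\mid X]=0$. Then $|U|\le C$ and $\mathbb E[p\chi]=B$. On $\mathcal E$ we have $|\chi|\le\bar\chi:=\bar r_k+C_\epsilon\sqrt{L/n}$. With $S_\chi=(\mathbb E_{n_1}-\mathbb E)[p\chi]$,

$$
\widehat\beta-\beta=\widehat Q^{-1}\mathbb E_{n_1}[pU]+\widehat Q^{-1}(B+S_\chi).\tag{18}
$$

*Step 1: The remainder.* By (F1), $\|\widehat Q^{-1}-Q^{-1}\|=O_P(\xi_k\sqrt{\log n/n})$. By Lemma 1, $\|B\|=O_P(C_\epsilon/\sqrt n)$. A variance bound gives $\|S_\chi\|=O_P(\bar\chi\sqrt{k/n})$. So (7) implies that

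$$
\sqrt n\,\|(\widehat Q^{-1}-Q^{-1})(B+S_\chi)\|\qquad\text{and}\qquad\xi_k\|B+S_\chi\|
$$

are both small.

Bernstein's inequality gives $\sqrt n\max_{a\in\mathcal C}|a'Q^{-1}S_\chi|=O_P(\bar\chi\sqrt{\log n})$, which is small. Part 3 of Lemma 1, applied to the normalized vectors $Q^{-1}a$, gives $\sqrt n\max_{a\in\mathcal C}|a'Q^{-1}B|=O_P(1/\log n)$. Hence the second term of (18) is $o_P((n\log n)^{-1/2})$ uniformly over the contrasts in $\mathcal C$.

*Step 2: The variance estimate.* Condition also on the evaluation values of $X$, on the event that the eigenvalues of $\widehat Q$ lie in $[c,C]$. Put

$$
\Omega=\widehat Q^{-1}\mathbb E_{n_1}[pp'\operatorname{Var}(U\mid X)]\widehat Q^{-1}.
$$

Its eigenvalues lie in $[c,C]$ by (17). Hoeffding's inequality gives

$$
\max_i|p(X_i)'\widehat Q^{-1}\mathbb E_{n_1}[pU]|=O_P(\xi_k\sqrt{\log n/n}).
$$

With Step 1, this shows that $\max_i|\widetilde Y_i-p(X_i)'\widehat\beta-U_i|$ is small.

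For $a,\tilde a\in\mathcal C$, the variables $(a'\widehat Q^{-1}p)(\tilde a'\widehat Q^{-1}p)U^2$ are bounded by $C\xi_k^2$ and have average variance at most $C\xi_k^2$. Bernstein's inequality and the preceding residual bound show that $\max_{a,\tilde a\in\mathcal C}|a'(\widehat\Omega-\Omega)\tilde a|$ is small.

*Step 3: The Gaussian approximation.* The summands $a'\widehat Q^{-1}p(X_i)U_i/\|\Omega^{1/2}a\|$ are conditionally independent, centered, and bounded by $C\xi_k$, with average variance one. By (F5a), the maximum of their absolute normalized sums is close in Kolmogorov distance to its Gaussian analog. By Step 2 and (F5b), so is the bootstrap maximum.

Adding the remainder and replacing $\Omega$ by $\widehat\Omega$ in the denominators changes the statistic by $o_P(\log^{-1/2}n)$. By (F5c), this does not affect the limiting coverage. The same argument absorbs the approximation error under the condition stated after the theorem. ∎

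## B Supporting Lemmas for First Stage

We keep the conventions of Appendix A.1. In particular, model $j$ is correct and $\rho\le c\epsilon$.

**Lemma 2 (Pilot Fit).** *Let $\mu=\mathbb E[e_1(\widehat f_1)\mid W,D]$ if $j=1$, and $\mu=\mathbb E[e_2(\widehat f_2)\mid W]$ if $j=2$. For every $v\in\mathbb R^d$,*

$$
|f_j^\star-\widehat f_j|\asymp\min\{|Z'\delta|,1\},\qquad
\big|f_j^\star-[\widehat f_j+V_j'v]_j-V_j'(\delta-v)\big|\le C\{(Z'\delta)^2+(Z'v)^2\},
$$

$$
|\mu|\le C|Z'\delta|,\qquad|\mu-T'\delta|\le C(Z'\delta)^2.
$$

*With probability at least $1-1/n$, $\delta\in\rho\mathcal A$.*

*Proof.* The function $f_j^\star$ stays a fixed distance inside its clipping interval. Both links are monotone, with derivatives bounded above and away from zero in magnitude on the unclipped range. This gives the first relation.

If $|Z'\delta|+|Z'v|\le c$, no clipping occurs, and the second relation is Taylor's formula. For $j=2$ it uses $f_2^\star-\widehat f_2=(\widehat f_2-1)(e^{-Z'\delta}-1)$. Otherwise the left side is at most $C(1+|Z'\delta|+|Z'v|)$, which also suffices.

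The bounds on $\mu$ follow from these two relations with $v=0$. Indeed, $\mu=D(f_1^\star-\widehat f_1)$ for $j=1$. For $j=2$,

$$
\mu=\frac{f_2^\star-\widehat f_2}{f_2^\star}=\frac{f_2^\star-\widehat f_2}{\widehat f_2}+O\big((f_2^\star-\widehat f_2)^2\big).
$$

For the last claim, consider a grid point whose coefficient error is $w$. Let $R(w)$ be its mean loss in excess of the truth. The first relation holds at every grid point, and $\Pr(|Z'w|\ge c\|w\|)\ge c$ by the Paley–Zygmund inequality. Hence $R(w)\asymp\min\{\|w\|^2,1\}$.

The excess loss is bounded and has second moment at most $CR(w)$. Since $d\ge n$, the grid has at most $e^{CL}$ points. By Bernstein's inequality, with probability at least $1-1/n$, every empirical excess loss is within $R(w)/2+CL/N$ of $R(w)$.

The true linear index is bounded, so the true coefficient has norm at most $C$ by Assumption 1.3. Some grid point therefore lies within $\sqrt s/n$ of it. Comparing the minimizer with this point gives $R(\delta)\le CL/N$, and so $\|\delta\|\le\rho$. Finally, $\delta$ is $2s$-sparse. ∎

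**Lemma 3 (Sensitivity Matrices).** *Let $\omega$ be a fixed function of one observation with $|\omega|\le C$. Let $\Xi$ be the sample average of $\omega pZ'$ minus its mean, computed on $N'\ge n/C_\epsilon$ observations. Then $\|\mathbb E[\omega pZ']\|_F\le C$. Moreover, for every fixed matrix $A$ with $k$ rows and every integer $q\ge1$,*

$$
\mathbf E\sup_{v\in\mathcal A_q}\|A'\Xi v\|^2\le C_\epsilon\,\frac{\|A\|_F^2+\|A\|^2q\log d}{n}.\tag{19}
$$

*If $\widetilde\Xi$ is an independent copy of $\Xi$, then*

$$
\mathbf E\sup_{v\in\mathcal A}|\langle\Xi v,\widetilde\Xi v\rangle|\le C_\epsilon\frac{\sqrt{L(k+L)}}{n}.\tag{20}
$$

*Proof.* Let $h(X)=\mathbb E[\omega Z\mid X]$. Assumption 1.3 gives $\|h(X)\|\le C$. Applying (8) to each column gives $\|\mathbb E[ph']\|_F^2\le C_0\mathbb E\|h\|^2\le C$.

Decompose $\Xi=\Xi_0+\Xi_h$, where $\Xi_0=\mathbb E_{N'}[p(\omega Z-h)']$ and $\Xi_h=(\mathbb E_{N'}-\mathbb E)[ph']$. A variance calculation gives

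$$
\mathbf E\|A'\Xi_h\|_F^2\le\mathbb E[\|A'p\|^2\|h\|^2]/N'\le C_\epsilon\|A\|_F^2/n.\tag{21}
$$

Taking a $1/2$-net of the unit ball on each support gives a set $\mathcal N_q\subset\mathcal A_q$ with $\log|\mathcal N_q|\le Cq\log d$ and $\mathcal A_q\subseteq2\operatorname{conv}\mathcal N_q$. Put $\bar Q=\mathbb E_{N'}[pp']$. By (F1), $\mathbf E\|\bar Q\|\le C_\epsilon$.

Given the $X_i$, we can write $A'\Xi_0v=Kw$. Here $K$ has columns $A'p(X_i)/N'$, and $w$ has independent centered sub-Gaussian entries. We have $\|K\|_F^2\le\|\bar Q\|\|A\|_F^2/N'$ and $\|K\|^2\le\|\bar Q\|\|A\|^2/N'$. Apply (F2), take a union bound over $\mathcal N_q$, and integrate. Together with (21), this proves (19).

For (20), split $\widetilde\Xi=\widetilde\Xi_0+\widetilde\Xi_h$ in the same way. Condition on $\Xi$ and on the $X$-values of the second sample, whose Gram matrix we again call $\bar Q$. For $v,w\in\mathcal N_{2s}$, the variable $\langle\Xi v,\widetilde\Xi_0w\rangle$ is centered and sub-Gaussian with variance proxy $C\|\bar Q\|\|\Xi v\|^2/N'$. The maximal inequality over these pairs, and (19) with $A=I_k$, give

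$$
\mathbf E\sup_{v,w\in\mathcal A}|\langle\Xi v,\widetilde\Xi_0w\rangle|\le C_\epsilon\sqrt{L/n}\,\sqrt{(k+L)/n}.
$$

Finally, $|\langle\Xi v,\widetilde\Xi_hv\rangle|\le\|\widetilde\Xi_h'\Xi v\|$. Apply (19) conditionally with $A=\widetilde\Xi_h$, and then (21) with $A=I_k$. This gives $\mathbf E\sup_{v\in\mathcal A}\|\widetilde\Xi_h'\Xi v\|^2\le C_\epsilon kL/n^2$. ∎

**Lemma 4 (Coarse Calibration).** *On the event of Lemma 2, and outside a further event of probability at most $C_\epsilon\{\lambda^{-1}+(k+L)/n\}$, we have $\bar f_j=\widehat f_j$ and $\sup_{v\in\mathcal A_t}\|Mv\|\le3\epsilon$.*

*Proof.* We have $t\log d\le L/\theta^2+L\le n/\lambda+L$. Each block is independent of the function tested on it. Apply (19) with $A=I_k$, Markov's inequality, and a union bound over blocks and both indices. Outside an event of the stated probability, every matrix $\widehat M$ computed in Step 2 of the estimator has error at most $\epsilon$ uniformly on $\mathcal A_t$.

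By Lemma 2, $\|M_{-j}(\widehat f_j)\|\le C\rho\le\epsilon$. The run that starts from $\widehat f_j$ therefore stops at once.

In the other run, each update uses a direction $\phi=(a'p)(v'V_j)$ that satisfies

$$
\mathbb E[\pi^\star(f_{-j}^\star-f)\phi]\ge\epsilon,\qquad\mathbb E[\pi^\star\phi^2]\le C_1.
$$

Clipping cannot increase the distance to $f_{-j}^\star$. So each update lowers $\mathbb E[\pi^\star(f_{-j}^\star-f)^2]$ by at least $\epsilon^2/C_1$. This quantity starts at no more than $9C_0^2<C_1$, so the run stops before the blocks are exhausted. At the stopping time, the population maximum is at most $3\epsilon$. ∎

**Lemma 5 (Surrogate and Weights).** *On the event of Lemma 4, and outside a further event of probability at most $C_\epsilon(\lambda^{-1}+n^{-1})$, the programs (3) and (4) are feasible for index $j$, and (9) holds.*

*Proof.* Let $\Xi^{(l)}=\widehat M^{(l)}-M$ for $l=3,4$, and let $A=M(M'M+\theta^2I)^{-1/2}$. Then $\|A\|\le1$, and $\|A\|_F^2\le C/\theta^2$ by Lemma 3. For $v\in\mathcal A$,

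$$
|\langle Mv,\Xi^{(l)}v\rangle|=\big|\langle(M'M+\theta^2I)^{1/2}v,A'\Xi^{(l)}v\rangle\big|\le\tfrac14(\|Mv\|^2+\theta^2)+\|A'\Xi^{(l)}v\|^2.
$$

By (19), (20) and $\theta^2\ge n^{-1/2}$,

$$
\mathbf E\sup_{v\in\mathcal A}\Big\{\sum_{l=3,4}\|A'\Xi^{(l)}v\|^2+|\langle\Xi^{(3)}v,\Xi^{(4)}v\rangle|\Big\}
\le C_\epsilon\Big(\frac1{n\theta^2}+\frac{\sqrt{L(k+L)}}{n}\Big)\le\frac{C_\epsilon\theta^2}{\lambda}.
$$

Outside an event of probability $C_\epsilon/\lambda$, this supremum is at most $\theta^2/2$. In that case

$$
\big|\langle\widehat M^{(3)}v,\widehat M^{(4)}v\rangle-\|Mv\|^2\big|\le\tfrac12\|Mv\|^2+\theta^2\qquad\forall v\in\mathcal A.\tag{22}
$$

Every solution of (3) then satisfies (9).

To exhibit a solution, let $M^\circ$ keep the $t$ longest columns of $M$ and set the others to zero. Lemma 4 gives $\|M^\circ\|\le3\epsilon$. Each deleted column has squared length at most $\|M\|_F^2/t\le C\theta^2/s$, and $\|v\|_1\le\sqrt{2s}$ on $\mathcal A$. Hence $\|(M-M^\circ)v\|\le C\theta$ on $\mathcal A$. These constants do not depend on $C_1$. By (22), the matrix $H=\sqrt3M^\circ$ solves (3) when $C_1$ is large.

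Now fix the chosen $H$. The matrix $\Sigma=\mathbb E[TT']$ has eigenvalues in $[c,C]$. We check that $u=H\Sigma^{-1}T$ solves (4) with high probability. It satisfies $\mathbb E[uT']=H$ and $\|\mathbb E[uu']\|\le C\epsilon^2$. Since $\|H\Sigma^{-1}\|_F\le C$, Jensen's inequality over the rows and Assumption 1.3 give $\mathbb E\exp(\|u\|^2/C)\le2$.

In particular, $\operatorname{Var}(\mathbb E_N\|u\|^4)\le C/N$ and $\mathbf E\|(\mathbb E_N-\mathbb E)[uu']\|_F^2\le C/N$. The first two constraints in (4) therefore fail with probability at most $C_\epsilon/n$.

For $v\in\mathcal N_{2s}$, the variable $\|u\||T'v|$ is sub-exponential with bounded scale. By (F3) and a union bound, the third constraint fails with probability at most $1/n$. ∎

**Lemma 6 (Projection onto an Enlarged Set).** *Let $\mathcal K\subset\mathbb R^k$ be compact, convex and symmetric, with Euclidean projection $\Pi$. Let $\vartheta\in\epsilon^2\mathcal K$ and $\zeta\sim N(0,\Gamma)$. For any vectors $z_1,\dots,z_q$ in the unit ball,*

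$$
\mathbf E\max_{l\le q}\big|z_l'\{\Pi(\vartheta+\zeta)-\vartheta\}\big|\le\epsilon\sqrt{\operatorname{tr}\Gamma}+\sqrt{2\|\Gamma\|\log(2q)}.
$$

*Proof.* Let $\varphi(x)=\frac12\mathbf E\operatorname{dist}^2(x+\zeta,\mathcal K)$. This function is convex and even, so it is minimized at zero. Its gradient is $x-\mathbf E\Pi(x+\zeta)$, which is 1-Lipschitz because $I-\Pi$ is. A gradient step from $\vartheta$ therefore lowers $\varphi$ by at least $\frac12\|\nabla\varphi(\vartheta)\|^2$. Combining this with convexity gives

$$
\tfrac12\|\nabla\varphi(\vartheta)\|^2\le\varphi(\vartheta)-\varphi(0)\le\epsilon^2\{\varphi(\vartheta/\epsilon^2)-\varphi(0)\}\le\tfrac12\epsilon^2\operatorname{tr}\Gamma.
$$

The last inequality uses $\vartheta/\epsilon^2\in\mathcal K$. Thus $\|\mathbf E\Pi(\vartheta+\zeta)-\vartheta\|\le\epsilon\sqrt{\operatorname{tr}\Gamma}$.

Each map $x\mapsto z_l'\Pi(\vartheta+\Gamma^{1/2}x)$ is $\|\Gamma\|^{1/2}$-Lipschitz. By (F4) and the sub-Gaussian maximal inequality, the centered terms contribute at most $\sqrt{2\|\Gamma\|\log(2q)}$. ∎

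## C High Dimensional Probability Results

**(F1) Rudelson's inequality** (Belloni et al., 2015, Lemma 6.2). If $\|p\|\le\xi_k$ and $\|Q\|\le C_0$, then $\mathbf E\|\mathbb E_N[pp']-Q\|\le C(x+\sqrt x)$, where $x=\xi_k^2\log(2k)/N$.

**(F2) Quadratic forms** (Hsu et al., 2012). Suppose $\mathbf Ee^{z'w}\le e^{\sigma^2\|z\|^2/2}$ for all $z$. Then for every matrix $K$ and every $x>0$,

$$
\Pr\big(\|Kw\|^2>\sigma^2(2\|K\|_F^2+3\|K\|^2x)\big)\le e^{-x}.
$$

**(F3) Bernstein's inequality for vectors** (Pinelis and Sakhanenko, 1986). Let $w_i$ be i.i.d. centered Euclidean vectors with $\mathbf E\|w_i\|^q\le q!\,\sigma^q/2$ for all integers $q\ge2$. With a constant $C$ that does not depend on the dimension,

$$
\Pr\big(\|\mathbb E_Nw\|>C\sigma(\sqrt{x/N}+x/N)\big)\le2e^{-x}.
$$

**(F4) Gaussian concentration.** If $f$ is $\sigma$-Lipschitz and $G$ is a standard normal vector, then $\mathbf Ee^{x\{f(G)-\mathbf Ef(G)\}}\le e^{\sigma^2x^2/2}$ for all real $x$.

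**(F5) Gaussian maxima** (Chernozhukov et al., 2017, Proposition 2.1 and Lemma A.1; 2013, Lemma 3.1).

(a) Let $w_1,\dots,w_n\in\mathbb R^q$ be independent and centered. Suppose each coordinate is bounded by $K\ge1$ and has average variance one. Let $G$ be centered Gaussian with the covariance of $n^{-1/2}\sum_iw_i$. The Kolmogorov distance between $\|n^{-1/2}\sum_iw_i\|_\infty$ and $\|G\|_\infty$ is at most $C\{K^2\log^7(2qn)/n\}^{1/6}$.

(b) Let $G,\widetilde G\in\mathbb R^q$ be centered Gaussian with unit variances, and suppose their covariances differ entrywise by at most $x$. The Kolmogorov distance between $\|G\|_\infty$ and $\|\widetilde G\|_\infty$ is at most $Cx^{1/3}\{1\vee\log(2q/x)\}^{2/3}$.

(c) For such a $G$, the probability that $\|G\|_\infty$ lies in any given interval of length $x$ is at most $Cx\sqrt{\log(2q)}$.
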